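# Electric Vehicle Touring with Arbitrary Swap Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the electric vehicle (EV) touring problem, a vehicle with battery capacity $U$ visits a set of cities in a metric space, and its total travel and battery-swap time is minimized. The known approximation ratios grow linearly with the spread $\rho=(U+b_{\max})/(U+b_{\min})$ of the swap times. We ask whether this dependence is needed. We allow repeated visits and charge for every battery, including the first. For arbitrary stations and swap times, we give a randomized algorithm that uses a battery of capacity $(1+\varepsilon)U$ and has expected cost $O((\log\log\frac1\varepsilon)^5)$ times the optimum for capacity $U$. With the original battery the ratio is $O((\log\log(U/w_{\min}))^5)$, where $w_{\min}$ is the least distance between two cities. Neither ratio depends on the swap times. When every city has a station, we also give a deterministic $O(\log^3(2\rho))$-approximation with the original battery.

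**Keywords.** *Approximation algorithm, battery swapping, electric vehicle, linear programming, vehicle routing*

## 1 Introduction

Battery swapping lets an electric vehicle make a long tour without waiting to recharge. Stations can differ greatly, however. An automated station serves a vehicle in minutes, while a stop at a congested or poorly equipped site may take hours. A good tour must be planned around the fast stations.

Liao, Lu and Shen [10] modeled this task as the *EV touring problem*. In their *on-site* model every city has a station. In their *off-site* model every city has a station within distance $\alpha U$, where $\alpha<1/2$. Their algorithms order the cities with Christofides' algorithm and choose the swaps afterwards. The resulting ratios are $\Theta(\rho)$ and $\Theta(\rho/(1-2\alpha))$, where
$$\rho=\frac{U+b_{\max}}{U+b_{\min}}$$
and $b_{\max}$, $b_{\min}$ are the largest and smallest swap times.

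The factor $\rho$ is inherent in that approach. Take $n$ cities at mutual distance $U/2$, one with swap time $0$ and the others with swap time $(\rho-1)U$. Every Hamiltonian cycle costs $\Omega(n\rho U)$, whereas round trips from the fast station cost at most $nU$. This leads to our question: *does the spread of the swap times make the problem itself hard to approximate?* We show that any fixed percentage of spare battery capacity removes the dependence entirely, and that without spare capacity the dependence in the two models is at most polylogarithmic.

**Our contribution.** Logarithms have base 2, and $\Lambda(t)=\log\log(t+4)$. All algorithms run in polynomial time and are compared with the optimum for capacity $U$, in the model defined in Section 2.

1. For arbitrary stations and swap times and $0<\varepsilon\le1$, we find a tour for capacity $(1+\varepsilon)U$ with expected ratio $O(\Lambda(1/\varepsilon)^5)$ (Theorem 5.1).

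2. For arbitrary stations and swap times, we find a tour for capacity $U$ with expected ratio $O(\Lambda(U/w_{\min})^5)$, where $w_{\min}$ is the least distance between two cities (Theorem 5.2). For integer travel times this is $O(\Lambda(U)^5)$.

3. In the on-site and off-site models with capacity $U$, we reduce the dependence on $\rho$ from linear to polylogarithmic by a deterministic algorithm (Theorem 5.3).

| Model | Capacity used | Ratio in [10] | This paper |
|---|---|---|---|
| On-site | $U$ | $\Theta(\rho)$ | $O(\log^3(2\rho))$ |
| Off-site | $U$ | $\Theta(\frac{\rho}{1-2\alpha})$, for diameter below $U/2$ | $O(\log^3(2\rho)+\log(2\rho)\,\Lambda(\frac1{1-2\alpha})^2)$ |
| Any stations | $U$ | none | $O(\Lambda(U/w_{\min})^5)$, expected |
| Any stations | $(1+\varepsilon)U$ | none | $O(\Lambda(1/\varepsilon)^5)$, expected |

Table 1: Approximation ratios for non-uniform swap times

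The hidden constants are large. When $\rho$ and $1/(1-2\alpha)$ are small, the explicit ratios of [10] remain better.

## 2 Preliminaries

The closest earlier model is the *tour gas station problem* of Khuller *et al.* [8], in which fuel is bought in any quantity. Their ratio is linear in the quotient of the highest and lowest fuel prices. We know of no published guarantee for either touring problem that is independent of the station costs.

With one station and a very large swap time, EV touring becomes the *distance-constrained vehicle routing problem* [9], which asks for the fewest round trips of length at most $U$ from a depot. For that special case, Nagarajan and Ravi [11] obtained the ratio $O(\log\frac1\varepsilon)$ with trips of length $(1+\varepsilon)U$. Friggstad and Swamy [5] obtained $O(\log U/\log\log U)$ for integer lengths with no violation. These are the best published bounds that we know in terms of $\varepsilon$ and $U$. Theorems 5.1 and 5.2 give asymptotically smaller ratios for the general problem.

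We borrow several ideas. Grouping cities by their slack comes from [11]. The path relaxation and the rounding of paths with small regret come from [5]. Section 3.1 adapts the filtering used for connected facility location [7]. The binary splitting in Section 4.1 resembles the treatment of time windows in [1]. Sampling paths and attaching the missed vertices by a cheap forest is used in [2, 4]. Our main new step is in Section 4.2, where we handle cities whose fractional coverage is spread over many different station costs.

**The problem.** We are given cities $V$ with $|V|\ge2$, stations $F$, a metric $w$ on $V\cup F$, swap times $b:F\to\mathbb R_{\ge0}$ and a capacity $U>0$. The data are rational, and $V$ and $F$ may overlap.

A *tour* is a closed walk through all cities, together with a nonempty set of station visits at which the battery is swapped. Vertices may be visited repeatedly. The swaps divide the closed walk into *legs*, and the tour is *$U'$-feasible* if every leg has length at most $U'$. Its cost is its length plus its total swap time. We assume that a $U$-feasible tour exists and let $OPT$ be the least cost of one.

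Thus the first battery is paid for, as in the on-site model of [10]. The off-site model of [10] starts with a full battery. We charge for that battery too, as the lower bound (3) of [10] does.

## 3 From Tours to Trips

A *rooted path* starts at a station and then visits one or more cities, the first of which may coincide with the station. A *fractional cover* of a set $W$ of cities gives nonnegative weights to paths so that each city of $W$ lies on paths of total weight at least 1. In this section we reduce touring to rounding a fractional cover.

### 3.1 Connecting the stations

Let $c(s)=U+b(s)$. Fix an optimal tour with the fewest swaps, say $k$ swaps and length $L$, and a station $s_0$ at which it swaps. Our algorithms try every choice of $s_0$ and return the best tour found, so we treat $s_0$ as known.

If $k=1$ and $L<U/2$, doubling a minimum spanning tree of $V\cup\{s_0\}$ gives a $U$-feasible tour of cost at most $2\,OPT$. We always try this tour, so we may exclude this case. If $k\ge2$, any two consecutive legs have total length more than $U$, since otherwise a swap could be dropped (compare [10, Lemma 5.1]). In all remaining cases $kU\le2L$, and hence
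$$\sum_{\text{swaps }s\text{ of the optimal tour}}c(s)\le2\,OPT.\tag{1}$$

A fast station may be reachable only through slow ones, so $c(s)$ can understate the cost of using $s$. The next lemma corrects for this. The *charge* of a rooted path is the charge of its station.

**Lemma 3.1.** *In polynomial time we can compute charges $\tilde c:F\to[U+b_{\min},\infty]$ and a fractional cover of $V$ with the following properties.*

*(a) The cover uses rooted paths of length at most $U/2$ and has total weighted charge $O(OPT)$.*

*(b) Every station within distance $U/2$ of a city has charge at most $U+b_{\max}$.*

*(c) Let $U\le U'\le2U$. Any family of rooted paths of length at most $U'/2$ that covers $V$ and has total charge $C$ can be turned into a $U'$-feasible tour of cost $O(OPT+C)$.*

*Proof.* Let $H$ be the graph on $F$ that joins $s$ and $s'$ when $w(s,s')\le U$, by an edge of length $(c(s)+c(s'))/2$. Let $d_H$ be its distance function. We skip a choice of $s_0$ if some city has no station within $U/2$ in the component of $s_0$.

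Consider a linear program with nonnegative variables $x_P$ for rooted paths of length at most $U/2$, $z_e$ for edges of $H$, and $y_{vs}$ for $v\in V$, $s\in F$. A path from $s$ costs $c(s)$, and an edge costs its length. For each city $v$ we require that

- $\sum_sy_{vs}=1$;
- $y_{vs}$ is at most the weight of the paths from $s$ that contain $v$;
- the capacities $z$ admit a flow that carries $y_{vs}$ units from every $s$ to $s_0$.

The cities on a leg of the optimal tour are covered by two rooted paths of length at most $U/2$, one from each end. By (1), the program has value at most $6\,OPT$.

We solve it approximately by the standard method used in [5, Lemma 3.1]. With explicit flow variables there are polynomially many constraints. The dual constraint for a path from $s$ says that the rewards of its cities sum to at most $c(s)$. A 3-approximation for orienteering [3] either finds a violated path constraint or certifies that all of them hold after division by 3. Division by 3 preserves the other dual constraints, because costs are nonnegative. The ellipsoid method therefore gives a feasible $(x,y,z)$ with polynomial support and cost $O(OPT)$. Let $Z$ be the cost of $z$.

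For each city $v$, let $m(v)$ be a median of $c(s)$ under the distribution $y_{v\cdot}$, attained at a station $t_v$ with $y_{vt_v}>0$. The stations within $U/2$ of $v$ form a clique of $H$, and this clique contains the support of $y_{v\cdot}$. So the set
$$N(v)=\{s:y_{vs}>0,\ c(s)\le m(v)\}$$
has $y_{v\cdot}$-weight at least $1/2$ and lies within $d_H$-distance $m(v)$ of $t_v$.

Scan the cities by increasing $m(v)$. Select $v$ if $t_v$ is at $d_H$-distance more than $4m(v)$ from $s_0$ and from $t_u$ for every previously selected $u$. The balls of radius $2m(v)$ about the selected $t_v$ are disjoint and avoid $s_0$. For every $r\in[m(v),2m(v)]$, capacity at least $1/2$ leaves the ball of radius $r$ about $t_v$. An edge leaves such balls for at most two selected cities, each for a range of radii no longer than the edge. Integrating over $r$ gives $\sum_{v\text{ selected}}m(v)\le4Z$.

For each selected $v$ and each $s\in N(v)\setminus\{t_v\}$, add capacity $y_{vs}$ to the edge $t_vs$. This costs at most $4Z$ in total. Every cut separating a selected $t_v$ from $s_0$ now has capacity at least $1/2$. The cut relaxation of the Steiner tree problem can be rounded within a factor 2 [6]. We thus obtain a tree $B$ in $H$ of length at most $20Z$ that contains $s_0$ and all selected $t_v$. By the selection rule, $d_H(t_v,B)\le4m(v)$ for every city $v$.

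Define $\tilde c(s)=\max\{c(s),d_H(s,B)/5\}$. If $w(s,v)\le U/2$, then $s$ equals or is adjacent to $t_v$, so $\tilde c(s)\le\max\{c(s),m(v)\}$. This proves (b). It also shows that every city has weight at least $1/2$ on paths from stations with $\tilde c(s)=c(s)$. Keeping those paths and doubling their weights proves (a).

For (c), walk around the doubled tree $B$. For each given path, say from $s$, insert a shortest walk in $H$ from $B$ to $s$ and back. At $s$, insert one leg that follows the path and returns. Swap at every visit to a vertex of these walks in $H$, and count each swap with the leg that follows it. The legs in $H$ then cost at most their total length in $H$, which is at most $40Z+10C$. The leg for a path from $s$ costs at most $b(s)+U'\le2\tilde c(s)$. □

### 3.2 Levels and slack

Let $R=U'/2$. Discard the stations of infinite charge. Divide the other charges by $U+b_{\min}$ and round them up to powers of two, which loses a factor of at most 2. Let $F_j$ be the set of stations whose rounded charge is at most $2^j$. When $F_j\ne\emptyset$, the *slack* of a city $v$ at *level* $j$ is
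$$\sigma_j(v)=R-w(v,F_j).$$
It is nondecreasing in $j$, and $|\sigma_j(u)-\sigma_j(v)|\le w(u,v)$.

A *level-$j$ trip* is a sequence $P=(v_1,\dots,v_t)$ of distinct cities whose length satisfies $w(P)\le\sigma_j(v_1)$. Its cost is $2^j$. Prefixing the station of $F_j$ nearest to $v_1$ gives a rooted path of length at most $R$. Conversely, the cities of such a path from $F_j$ form a level-$j$ trip. By Lemma 3.1, it suffices to round a fractional cover $x$ by trips. We write $\operatorname{cost}(x)$ for its weighted cost, and we ignore trips of weight zero.

A trip has *margin* $r$ if $w(P)\le\sigma_j(v_1)-r$. We use two facts repeatedly.

**(T1)** Every nonempty subsequence of a trip with margin $r\ge0$ is a trip of the same level with margin $r$. In particular, the part of a level-$j$ trip from $v$ onwards has length at most $\sigma_j(v)$. Indeed, deleting a prefix reduces the length by at least as much as it reduces the slack of the first city, and other deletions do not increase the length.

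**(T2)** A path of length $L$ whose cities all have $\sigma_j\ge r>0$ can be cut into at most $1+L/r$ level-$j$ trips, each of length at most $r$. To do so, cut it at every multiple of $r$.

**Lemma 3.2.** *Suppose that $W$ has a fractional cover of total weight $z$ by paths inside $W$ of length at most $L$. Join two cities of $W$ when their distance is at most $L$. This graph has at most $z$ components, and we can find one path through each component so that the total length is at most $4Lz$.*

*Proof.* Let $\nu(t)$ be the number of components when the threshold is $t$, and let $n_P(t)$ be the number of edges of $P$ longer than $t$. A path $P$ meets at most $1+n_P(t)$ components, so $\nu(t)\le\sum_Px_P(1+n_P(t))$. Hence $\nu(L)\le z$. A minimum spanning forest has length at most $\int_0^L\nu(t)\,dt\le2Lz$. Double each tree and shortcut. □

## 4 Covering the Cities by Trips

### 4.1 Uniform cost

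In this subsection all trips have the same level, and $\sigma$ is the slack at that level. The *regret* of a sequence $P=(v_1,\dots,v_t)$ is
$$\operatorname{reg}(P)=w(P)-\sigma(v_1)+\sigma(v_t).$$
It is the sum of the terms $w(u,v)-\sigma(u)+\sigma(v)$ over consecutive cities. These terms are nonnegative and obey the triangle inequality, so passing to a subsequence does not increase regret. A sequence is a trip exactly when $\operatorname{reg}(P)\le\sigma(v_t)$. By (T1), every city $v$ of a trip satisfies
$$\operatorname{reg}(P)\le\sigma(v_t)\le\sigma(v)+w(v,v_t)\le2\sigma(v).\tag{2}$$

Add an artificial root at distance $M-\sigma(v)$ from each city $v$. For large $M$ this is a metric, and $\operatorname{reg}(P)$ is the regret, in the sense of [5], of the path that starts at the root and follows $P$. Friggstad and Swamy give two polynomial time procedures.

- A fractional cover of weight $z$ by paths of regret at most $\theta$ can be rounded to a cover by at most $(8+4\sqrt3)z+1$ such paths [5, Theorem 3.2].
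- Any $k$ paths of total regret at most $ak\theta$ can be split into at most $(a+1)k$ paths of regret at most $\theta$ [5, Lemma 2.2].

The case $\theta=0$ follows by taking a sufficiently small positive bound. Since $z\ge1$ for a nonempty set, we obtain the following.

**(FS)** If $W$ has a fractional cover of weight $z$ by sequences of regret at most $4\theta$, then we can cover $W$ by $O(z)$ sequences inside $W$ of regret at most $\theta$.

**Lemma 4.1.** *Let trips of one level have total weight $z$, and let $\Theta$ be a set of $N$ nonnegative numbers. Suppose that every $v\in W$ has weight at least 1 on trips $P\ni v$ for which $\Theta$ meets $[\operatorname{reg}(P)/4,\sigma(v)]$. Then we can cover $W$ by $O(z\log^2(2N))$ trips of that level.*

*Proof.* Store $\Theta$ in a binary search tree with $d\le\log(2N)$ layers. For each pair $(P,v)$ as in the statement, let $\theta(P,v)$ be the key in the interval that is nearest to the root of the tree. The proper ancestors of this key lie outside the interval. So the key lies on the search path of $\operatorname{reg}(P)/4$ and on that of $\sigma(v)$. Each city and each trip is therefore associated with at most $d$ keys.

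Assign each city $v$ to a key $\theta$ such that the trips with $\theta(P,v)=\theta$ have weight at least $1/d$. Let $W_\theta$ be the cities assigned to $\theta$, and let $z_\theta$ be the weight of the trips associated with $\theta$. These trips have regret at most $4\theta$. By (FS), we can cover $W_\theta$ by $O(dz_\theta)$ sequences inside $W_\theta$ of regret at most $\theta$. They are trips, because $\theta\le\sigma(v)$ on $W_\theta$. Finally, $\sum_\theta z_\theta\le dz$. □

**Corollary 4.2.** *Suppose that $W\neq\emptyset$ has a fractional cover of weight $z$ by trips of one level. Then we can cover $W$ by*

*(a) $O(z\,\Lambda(R/\sigma_*)^2)$ trips of that level, if $\sigma(v)\ge\sigma_*>0$ on $W$;*

*(b) $O(z\log^2(2z))$ trips of that level, in all cases.*

*Proof.* For (a), let $\Theta$ consist of the numbers $2^i\sigma_*\le R$ with integer $i\ge0$. One of them lies in $[\sigma(v)/2,\sigma(v)]$, so Lemma 4.1 applies by (2).

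For (b), sort the trips by regret. Put $\operatorname{reg}(P)/4$ into $\Theta$ whenever the cumulative weight reaches or passes a new positive multiple of $1/2$ at $P$. Then $|\Theta|\le2z$. All trips through $v$ satisfy $\operatorname{reg}(P)/4\le\sigma(v)$, so there is a largest key $\theta\le\sigma(v)$. The trips with $\theta<\operatorname{reg}(P)/4\le\sigma(v)$ have weight less than $1/2$, since none of them produced a key. Double the weights and apply Lemma 4.1. □

### 4.2 Non-uniform cost

Now let $x$ be a fractional cover of a set $W$ by trips inside $W$ of arbitrary levels. We say that $x$ has *reserve* $\sigma_*>0$ if $\sigma_j(v)\ge\sigma_*$ whenever $v$ lies on a level-$j$ trip of $x$. Assume this, and scale lengths so that $\sigma_*=1$. Let $h\ge3$ be the least integer with $R<2^{2^h}$. Thus $h=O(\Lambda(R/\sigma_*))$.

Rounding each level separately would lose a factor equal to the number of levels that cover a city. We do so only when one level carries a substantial share. The other cities will be served by detours from randomly sampled trips. The difficulty is that the cities of one trip can afford detours of very different lengths. We show that $O(h^2)$ detour budgets per trip suffice.

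For $\sigma_j(v)\ge1$, define the *band* and the *price* of $v$ at level $j$ by
$$\beta_j(v)=\lfloor\log\sigma_j(v)\rfloor\in\{0,\dots,2^h-1\},\qquad p_j(v)=j-\beta_j(v).$$
Level-$j$ trips cover a path near $v$ at a cost of about $2^{p_j(v)}$ per unit length. Call $j$ *overpriced* for $v$ if some $k<j$ with $\sigma_k(v)\ge1$ has $p_k(v)<p_j(v)-2h$.

**Lemma 4.3.** *By increasing $\operatorname{cost}(x)$ by a factor of at most 4, and keeping the reserve, we can ensure that no city lies on a trip whose level is overpriced for it.*

*Proof.* From each level-$j$ trip remove the cities for which $j$ is overpriced. For each removed city $v$, choose $k\le j$ with $\sigma_k(v)\ge1$ that minimizes $p_k(v)$. Then $k$ is not overpriced for $v$.

Group the removed cities by the triple $(\beta,\beta',k)=(\beta_j(v),\beta_k(v),k)$, where $\beta'\le\beta$. By (T1), a group is a subsequence of length less than $2^{\beta+1}$. By (T2), it splits into at most $3\cdot2^{\beta-\beta'}$ level-$k$ trips. These cost at most $3\cdot2^{j-g}$, where $g=(j-\beta)-(k-\beta')>2h$.

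For fixed $(\beta,\beta')$, the sum over $k$ is at most $3\cdot2^{j-2h}$. There are at most $2^{2h}$ such pairs, so all the new trips together cost at most $3\cdot2^j$. Give each of them the weight of the original trip. □

From now on $x$ has the property in Lemma 4.3. Let $x_j(v)$ be the weight of the level-$j$ trips through $v$. If $j<k$ and both levels have positive weight at $v$, then
$$p_k(v)\le p_j(v)+2h,\quad\text{that is,}\quad k-j\le\beta_k(v)-\beta_j(v)+2h.\tag{3}$$
These levels therefore lie in an interval of at most $2^h+2h<2^{h+1}$ integers. Consequently the set
$$J(v)=\{j:x_j(v)\ge2^{-h-2}\}$$
carries weight more than $1/2$ at $v$. Let $j_0(v)=\min J(v)$, and call $\pi(v)=p_{j_0(v)}(v)$ the *base price* of $v$.

Our first cover is expensive, but we will pay for only a small part of it.

**Lemma 4.4.** *Any $W'\subseteq W$ can be partitioned into trips of total cost at most $36\cdot4^h\operatorname{cost}(x)$ with the following property. If such a trip $Q$ has level $j$, then all its cities have $j_0(v)=j$ and a common base price $\pi(Q)$, and $w(Q)\,2^{\pi(Q)}\le2^j$.*

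*Proof.* Let $X_j$ be the total weight of the level-$j$ trips. Consider the cities of $W'$ with $j_0(v)=j$ and $\beta_j(v)=\beta$. Restrict the level-$j$ trips to these cities and multiply their weights by $2^{h+2}$. This gives a fractional cover of weight at most $z=2^{h+2}X_j$ by paths of length less than $2^{\beta+1}$. Lemma 3.2 and (T2) partition these cities into at most $9z$ level-$j$ trips of length at most $2^\beta$. Their base price is $j-\beta$. Sum over the $2^h$ bands and over $j$. □

Next we give every trip a short menu of prices. For a level-$j$ trip $P$ of $x$ with last city $e$, define
$$A_i(P)=\min_{j\le k\le j+2^i}p_k(e),\qquad \Pi(P)=\{A_i(P)-2h-2+2^t:\ i,t\in\{0,\dots,h+2\}\}.$$
The menu depends only on $j$ and $e$, and it has at most $(h+3)^2$ entries. The following lemma is the key step.

**Lemma 4.5.** *For every $v\in W$, we can designate all but at most $2(h+1)^3$ levels of $J(v)$ as* good*, so that the following holds. If $j$ is good for $v$ and $P\ni v$ is a level-$j$ trip of $x$, then some $q\in\Pi(P)$ satisfies*
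$$p_j(v)\le q\le\pi(v)+6h+4.$$

*Proof.* For each integer $k$ with $j_0(v)\le k\le\max J(v)$, let
$$\Delta_k=1+\pi(v)-\min_{j_0(v)\le k'\le k}p_{k'}(v).$$
This is a nondecreasing sequence of integers in $[1,2^h]$. Divide the range of $k$ into at most $h+1$ *epochs* according to $\lfloor\log\Delta_k\rfloor$. Divide an epoch with last level $E$ into at most $h+1$ *blocks* according to $\lfloor\log(E-k+1)\rfloor$.

Call $j\in J(v)$ good if its block contains a level $j^+\in J(v)$ with $j^+\ge j+2h+2$. In each block at most $2h+2$ levels of $J(v)$ are not good. This gives the stated count.

Let $j$ be good, let $P\ni v$ be a level-$j$ trip with last city $e$, and write $a=p_j(v)$. Put $i=\lceil\log(j^+-j)\rceil\le h+1$. Since $j$ and $j^+$ share a block, $E-j+1<2(E-j^++1)$. Therefore
$$j^+\le j+2^i\le j+2(j^+-j)\le E.$$
Thus $j+2^i$ lies in the epoch of $j$, and $\Delta_{j+2^i}\le2\Delta_j$. We now bound $A_i(P)$ on both sides, using $w(v,e)\le\sigma_j(v)$ from (T1).

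For the upper bound, (3) gives $\beta_{j^+}(v)\ge\beta_j(v)+2$. Hence
$$\sigma_{j^+}(e)\ge\sigma_{j^+}(v)-\sigma_j(v)\ge2^{\beta_{j^+}(v)-1}.$$
Using (3) again, we obtain
$$A_i(P)\le p_{j^+}(e)\le p_{j^+}(v)+1\le a+2h+1.\tag{4}$$

For the lower bound, every $k\ge j$ has $\sigma_k(e)\le\sigma_k(v)+\sigma_j(v)\le2\sigma_k(v)$, and so $p_k(e)\ge p_k(v)-1$. Also $\Delta_j\le1+\pi(v)-a+2h$, because $j$ is not overpriced for $v$. It follows that
$$A_i(P)\ge\pi(v)-\Delta_{j+2^i}\ge\pi(v)-2\Delta_j\ge2a-\pi(v)-4h-2.\tag{5}$$

Let $g=a-A_i(P)+2h+2$. By (4) and (5),
$$1\le g\le\pi(v)-a+6h+4\le2^h+6h+4\le2^{h+2}.$$
With $t=\lceil\log g\rceil$, the number $q=a-g+2^t$ belongs to $\Pi(P)$. It satisfies $a\le q\le a+g\le\pi(v)+6h+4$. □

A menu entry $q$ of a level-$j$ trip stands for the detour budget $2^{j-q}$. The next lemma shows how a budget is spent.

**Lemma 4.6.** *Let $P$ be a level-$j$ trip whose cities all have $\sigma_j\ge r>0$. For each $u\in P$, let a closed walk through $u$ of length $\ell_u\le r/2$ be given. Then at most $2+4\sum_u\ell_u/r$ level-$j$ trips cover the cities of all these walks.*

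*Proof.* Split off the suffix of $P$ consisting of the cities from which the remaining length is at most $r/2$. The suffix has margin $r/2$, because its first city has slack at least $r$. The prefix, if nonempty, also has margin $r/2$, because it is shorter than $P$ by more than $r/2$.

In each of the two parts, start with singleton groups. Merge two groups as long as their values $\ell_u$ sum to at most $r/2$. In the end, all groups of a part except at most one have sum greater than $r/4$. By (T1), each group is a trip with margin $r/2$. It remains a trip after its closed walks are inserted and repeated cities are skipped. □

Call a city *concentrated* if $x_j(v)\ge1/(8(h+1)^3)$ for some $j$, and *spread* otherwise. By Lemma 4.5, the good levels of a spread city carry weight at least $1/2-1/4=1/4$. Algorithm 1 treats the two kinds separately.

**Algorithm 1: Round a fractional cover with arbitrary levels**

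*Input:* a fractional cover $x$ of $W$ with reserve 1, preprocessed by Lemma 4.3.
*Output:* a set of trips that covers $W$.

1. Assign each concentrated city to a level that maximizes $x_j(v)$. Cover the cities of each level by Corollary 4.2(a), with the weights multiplied by $8(h+1)^3$.
2. Partition the spread cities into *base trips* by Lemma 4.4.
3. Sample each trip $P$ of $x$ independently with probability $\min\{1,(32h+16)x_P\}$. *Mark* a spread city if it lies on a sampled trip whose level is good for it.
4. Output each base trip that has no marked city. Cut each other base trip just before every marked city except the first. Each piece now has one marked city $u$. Doubling the piece gives a closed walk through $u$, whose length we call $\ell_u$.
5. For each marked $u$, choose a sampled trip $P\ni u$ of a good level $j$, and choose $q\in\Pi(P)$ by Lemma 4.5. If $\ell_u>2^{j-q}/2$, output the piece of $u$ at the level of its base trip. Otherwise assign $u$ to the pair $(P,q)$.
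6. For each pair $(P,q)$, restrict $P$ to the cities assigned to the pair. Output the trips given by Lemma 4.6 with $r=2^{j-q}$.

**Theorem 4.7.** *Given a fractional cover $x$ of $W$ with reserve $\sigma_*$, we can compute in polynomial time a random cover of $W$ by trips whose expected cost is $O(\Lambda(R/\sigma_*)^5)\operatorname{cost}(x)$.*

*Proof.* Apply Lemma 4.3 and then Algorithm 1. In Step 6, every assigned city satisfies
$$\sigma_j(u)\ge2^{j-p_j(u)}\ge2^{j-q}=r,$$
so Lemma 4.6 applies. Every spread city lies on a base trip that is output or on a piece that is covered. Thus the output always covers $W$.

Step 1 costs $O(h^3\cdot h^2)\operatorname{cost}(x)$.

A spread city is unmarked with probability at most $e^{-(32h+16)/4}\le\varphi$, where $\varphi=2^{-8h-4}$. Let $C_0\le36\cdot4^h\operatorname{cost}(x)$ be the total cost of the base trips. The trips output in Step 4 have expected cost at most $\varphi C_0$.

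An edge of a base trip belongs to a piece only if one of its ends is unmarked, which has probability at most $2\varphi$. By Lemma 4.4,
$$\mathbb E\sum_{u\text{ marked}}\ell_u2^{\pi(u)}\le4\varphi\sum_Qw(Q)2^{\pi(Q)}\le4\varphi C_0.\tag{6}$$

A piece output in Step 5 has level $j_0(u)\le j$, so it costs at most $2^j<2\ell_u2^q$. In Step 6, a pair $(P,q)$ costs at most $2\cdot2^j+4\sum_u\ell_u2^q$. The terms $2\cdot2^j$, summed over the sampled trips and their menus, have expectation at most
$$2(h+3)^2(32h+16)\operatorname{cost}(x)=O(h^3)\operatorname{cost}(x).$$
The remaining terms amount to at most $4\ell_u2^q$ for each marked city $u$, where $q\le\pi(u)+6h+4$. By (6), their expected sum is at most
$$16\cdot2^{6h+4}\varphi C_0=16\cdot4^{-h}C_0=O(\operatorname{cost}(x)).$$
The total is $O(h^5)\operatorname{cost}(x)$. □

## 5 Electric Vehicle Touring

Let $x$ be the fractional cover of Lemma 3.1(a), viewed as a cover by trips. By Lemma 3.1(c), rounding $x$ with a loss of $\gamma\ge1$ gives a $2R$-feasible tour of cost $O(\gamma)\,OPT$.

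### 5.1 Arbitrary stations

Here we assume nothing about the stations beyond the existence of a $U$-feasible tour.

**Theorem 5.1.** *For $0<\varepsilon\le1$, a randomized algorithm finds a $(1+\varepsilon)U$-feasible tour of expected cost $O(\Lambda(1/\varepsilon)^5)\,OPT$. Its running time is polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Take $R=(1+\varepsilon)U/2$. The rooted paths of $x$ have length at most $U/2$, so $x$ has reserve $\sigma_*=\varepsilon U/2$. Apply Theorem 4.7, noting that $R/\sigma_*\le2/\varepsilon$. □

**Theorem 5.2.** *A randomized polynomial time algorithm finds a $U$-feasible tour of expected cost $O(\Lambda(U/w_{\min})^5)\,OPT$, where $w_{\min}$ is the least distance between two cities.*

*Proof.* Take $R=U/2$. Call a city $v$ *tight* on a level-$j$ trip containing it if $\sigma_j(v)<w_{\min}$. By (T1), only the last city of a trip can be tight on it.

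If $v$ is tight on trips of total weight at least $1/2$, output the one-city trip $(v)$ at the lowest of their levels. This costs at most twice their weighted cost. Each trip is counted for at most one city, so the total is at most $2\operatorname{cost}(x)$.

Delete these cities from all trips, delete every other tight occurrence, and double the weights. The result is a fractional cover of the remaining cities with reserve $w_{\min}$. Apply Theorem 4.7. □

### 5.2 On-site and off-site stations

Now suppose that every city has a station within distance $\alpha U$, where $0\le\alpha<1/2$. The on-site model has $\alpha=0$. The nearby stations let us remove the dependence on $w_{\min}$, and we need no bound on the diameter.

**Theorem 5.3.** *If every city has a station within distance $\alpha U$, where $0\le\alpha<1/2$, then a deterministic polynomial time algorithm finds a $U$-feasible tour of cost*
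$$O\!\left(\log^3(2\rho)+\log(2\rho)\,\Lambda\!\left(\tfrac1{1-2\alpha}\right)^2\right)OPT.$$

*Proof.* Take $R=U/2$ and $K=\lceil\log\rho\rceil$. Put $\kappa=(1-2\alpha)U/2$ and $\eta=\kappa/2^K$. By Lemma 3.1(b), the trips of $x$ have levels in $\{0,\dots,K\}$, and $\sigma_K(v)\ge\kappa$ for every city $v$.

Assign each city to a level that covers it with weight at least $1/(K+1)$. Let $W_j$ be the cities assigned to level $j$. Multiplying the level-$j$ weights by $K+1$ gives a fractional cover of $W_j$ of some weight $z_j$, and $\sum_j2^jz_j=(K+1)\operatorname{cost}(x)$.

By Corollary 4.2(a), we cover the cities of $W_j$ with $\sigma_j(v)\ge\eta$ by
$$O\!\left(z_j\,\Lambda\!\left(\tfrac{2^K}{1-2\alpha}\right)^2\right)=O\!\left(z_j\left((K+1)^2+\Lambda\!\left(\tfrac1{1-2\alpha}\right)^2\right)\right)$$
level-$j$ trips.

Restrict the level-$j$ trips to the other cities of $W_j$, and join two of these cities when their distance is at most $\eta$. By (T1), every restricted trip has length less than $\eta$, so it lies in one component. Let $z_C$ be the weight of the trips in a component $C$. Then $\sum_Cz_C\le z_j$. There are two cases.

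- If $z_C<2^K$, Corollary 4.2(b) covers $C$ by $O(z_C(K+1)^2)$ level-$j$ trips.
- If $z_C\ge2^K$, Lemma 3.2 gives a path through $C$ of length at most $4\eta z_C$. By (T2), it splits into at most $1+4z_C/2^K\le5z_C/2^K$ level-$K$ trips. These cost at most $5z_C\le5\cdot2^jz_C$.

Hence $W_j$ is covered at cost $O((K+1)^2+\Lambda(\frac1{1-2\alpha})^2)\,2^jz_j$. Summing over $j$ proves the theorem. □

## 6 Concluding Remarks

The linear dependence on the swap times in earlier guarantees is not a property of the EV touring problem. With any fixed percentage of extra battery capacity, the problem has a constant factor approximation for all swap times and station locations. With no extra capacity, the ratio can be made doubly logarithmic in $U/w_{\min}$, up to a fixed power, or polylogarithmic in $\rho$ in the on-site model.

We have not proved matching lower bounds, and we do not claim that the exponents are optimal. Of the exponent 5 in Theorem 4.7, two units come from rounding a single level and three from Lemma 4.5. It would be interesting to know whether non-uniform swap times cost only a constant factor more than uniform ones. Our reduction uses the fact that a swap costs the same however little of the battery is used, so it does not apply as it stands to the tour gas station problem.

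## References

[1] Bansal, N., A. Blum, S. Chawla, and A. Meyerson. 2004. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. In Proc. *STOC'04*, 166–174.

[2] Böhm, M., Z. Friggstad, T. Mömke, and J. Spoerhase. 2025. Approximating traveling salesman problems using a bridge lemma. In Proc. *SODA'25*.

[3] Chekuri, C., N. Korula, and M. Pál. 2012. Improved algorithms for orienteering and related problems. *ACM Trans. Algorithms* **8**(3) 23.

[4] Friggstad, Z. and T. Mömke. 2025. Approximating multiple-depot capacitated vehicle routing via LP rounding. arXiv:2510.05321.

[5] Friggstad, Z. and C. Swamy. 2014. Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing. In Proc. *STOC'14*. Statement numbers refer to arXiv:1311.6024.

[6] Goemans, M.X. and D.P. Williamson. 1995. A general approximation technique for constrained forest problems. *SIAM J. Computing* **24**(2) 296–317.

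[7] Gupta, A., J. Kleinberg, A. Kumar, R. Rastogi, and B. Yener. 2001. Provisioning a virtual private network: a network design problem for multicommodity flow. In Proc. *STOC'01*, 389–398.

[8] Khuller, S., A. Malekian, and J. Mestre. 2011. To fill or not to fill: the gas station problem. *ACM Trans. Algorithms* **7**(3) 36.

[9] Li, C.-L., D. Simchi-Levi, and M. Desrochers. 1992. On the distance constrained vehicle routing problem. *Operations Research* **40**(4) 790–799.

[10] Liao, C.-S., S.-H. Lu, and Z.-J.M. Shen. The electric vehicle touring problem. Manuscript, to which statement numbers refer. Journal version: 2016, *Transportation Research Part B* **86** 163–180.

[11] Nagarajan, V. and R. Ravi. 2012. Approximation algorithms for distance constrained vehicle routing problems. *Networks* **59**(2) 209–214.
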